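# A SHARP NO-FREE-LUNCH THEOREM FOR CLIPPED KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel regression on $n$ examples has total learnability $n$ over any orthogonal basis, and it attains small mean-squared error on only $O(n)$ basis functions. Both statements can fail once predictions are clipped to the range of the targets. We find the law that replaces them. For an orthonormal basis on $M$ points with $|f|^2\le B$, and $n=M^{1-\delta}$ random examples, the fraction of the basis that can be learned is asymptotically at most
$$1-\frac{1}{B\lfloor 1/\delta\rfloor}.$$
This holds for every predictor that is linear in the labels before clipping. For every $B>1$ and noninteger $1/\delta$ the bound is exact, even for ridgeless regression with a kernel fixed before the data are drawn. The matching bases are real when $B>4/3$ and may otherwise be complex. If the targets are also bounded away from zero, at most $O(n^2)$ of them can be learned, and the exponent 2 is optimal. For $\pm1$ targets, both upper bounds apply to classification error.

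## 1 INTRODUCTION

A basic question about any learning rule is how many unrelated targets it can learn from a given amount of data. For kernel regression, Theorem 1 of *Neural Tangent Kernel Eigenvalues Accurately Predict Generalization* (Anonymous) answers with a conservation law: the learnabilities of a complete orthogonal basis sum to the number of training points.

Learnability and mean-squared error (MSE) can both be dominated by a few very large predictions. The conservation law therefore leaves open whether one kernel can be accurate at nearly all test points for far more than $n$ orthogonal targets. Such a kernel would have small error after clipping or thresholding. We extend the no-free-lunch theorem to this weaker notion of success, with three results.

- We prove that roughly a fraction $1/(B\lfloor1/\delta\rfloor)$ of any bounded basis stays unlearned after clipping, whatever the kernel (Theorem 1).
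- For targets bounded away from zero, we prove a budget of $O(n^2)$ functions on a domain of any size (Theorem 2).
- We construct kernels that attain the fraction in the first bound and the exponent in the second (Theorem 3). In particular, one kernel can learn half of a complete basis from $M^{1/2+o(1)}$ examples.

### 1.1 Related work

The classical no-free-lunch theorem averages over all targets (Wolpert, 1996), whereas the conservation law needs only a basis. Simon et al. (2023) extend that law to positive ridge. Its counterpart for MSE is the dimension bound: at most $n/(1-\varepsilon)$ orthonormal targets can have expected MSE at most $\varepsilon$ (Kamath et al., 2020; Hsu, 2025). Kamath et al. also explain why this method is hard to extend to the zero-one loss. Muthukumar et al. (2021) show in a Gaussian model that an interpolator can classify well while failing at regression. We know of no published result determining how much of a basis can be learned after clipping.

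A dimension argument cannot give our bounds. Work on matrix rigidity shows that parity functions are close to low-dimensional spaces in metrics weaker than $L_2$ (Alman & Williams, 2017; Malykhin, 2022a;b). Our constructions use this known fact (Lemma 5). The new step is to make a fixed kernel recover the coordinates of such an approximation from random examples, at the optimal sampling exponent.

Our upper bounds use two established tools. Lemma 3 is a version of the selection theorems of Bourgain (1989) and Talagrand (1995; 1998). We prove the form we need by greedy compression, an approach developed for these theorems by Burstein et al. (2026a;b), and claim no novelty for it. Lemma 2 combines a counting argument with the decoupling method for random submatrices (Bourgain & Tzafriri, 1987; Tropp, 2008).

## 2 THEORY

### 2.1 Kernel regression and linear learners

Let $\mathcal X$ have $M$ points. Functions may be real or complex, with inner product $\langle f,f'\rangle=\frac1M\sum_x\overline{f(x)}f'(x)$. The training set $\mathcal D$ is a uniformly random $n$-subset of $\mathcal X$, where $1\le n<M$. The test point $x$ is uniform on $\mathcal X\setminus\mathcal D$. Ridgeless regression with a positive definite kernel $K$ predicts
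$$\hat f(x)=K(x,\mathcal D)K(\mathcal D,\mathcal D)^{-1}f(\mathcal D).\tag{1}$$

Our upper bounds cover every *linear learner*, meaning every rule
$$\hat f(x)=\sum_{j\in\mathcal D}w_j(x,\mathcal D)f(j)\tag{2}$$
whose weights do not depend on the target. This includes any ridge, early-stopped kernel gradient descent from zero on the squared loss, and kernels chosen using the unlabeled data.

### 2.2 Figures of merit

The learnability of a unit-norm target is $\langle f,\hat f\rangle$. For the rule (1) and a complete orthonormal basis $\mathcal F$, the conservation law reads $\sum_{f\in\mathcal F}\langle f,\hat f\rangle=n$.

An orthonormal family is *$B$-bounded* if $|f(x)|^2\le B$ for all its members and all $x$. Necessarily $B\ge1$. Parities on the hypercube have $B=1$, and real sinusoids on the discretized circle have $B=2$.

Let $\operatorname{clip}(u)$ be the point nearest to $u$ with modulus at most $\sqrt B$. Our figure of merit is the *clipped MSE*
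$$\mathcal C(f)=\mathbb E_{\mathcal D,x}\,\big|\operatorname{clip}(\hat f(x))-f(x)\big|^2.\tag{3}$$
It never exceeds the MSE on unseen points, and it is small whenever $\hat f$ is close to $f$ at most of them.

For $\pm1$ targets, $\mathcal C$ also captures classification. Multiplying a real linear learner by a large constant gives another linear learner, whose clipped prediction is $\operatorname{sign}\hat f(x)$. Its clipped MSE is at most $4\Pr[f(x)\hat f(x)\le0]$.

### 2.3 The label vectors

Let $G$ be a $B$-bounded orthonormal family of $N$ functions. For functions on $G$, write $(g,h)=\frac1N\sum_{f\in G}\overline{g(f)}h(f)$ and $\|g\|^2=(g,g)$. We use $|w|$ for the ordinary Euclidean norm, and matrix norms are operator norms.

Each point $x$ has a *label vector* $\psi_x$, defined by $\psi_x(f)=f(x)$. The predictions at $x$ for all targets form the vector $g=\sum_{j\in\mathcal D}w_j\psi_j$. Orthonormality of $G$ gives
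$$\sum_{x\in\mathcal X}|(\psi_x,h)|^2=\frac MN\|h\|^2,\qquad \mathbb E_x\|\psi_x\|^2=1.\tag{4}$$
Hence a uniformly random pair of distinct points $i,j$ satisfies
$$\mathbb E|(\psi_i,\psi_j)|^2\le 2/N.\tag{5}$$

If $G$ is complete, the label vectors are orthonormal, so $(\psi_x,g)=0$ at every unseen point. Summing over $x$ recovers the conservation law. The next lemma gives conditions under which this obstruction survives both clipping and the removal of part of the basis.

**Lemma 1.** *Let $\mu>0$ and $0<\alpha\le1$. Suppose that, with probability at least $1-1/(4B)$ over $(\mathcal D,x)$, the following hold for every $g=\sum_{j\in\mathcal D}w_j\psi_j$:*

*(a) $\|g\|^2\ge\mu|w|^2$.*

*(b) $\|g\mathbf 1_E\|^2\le\frac\mu2|w|^2$ for every $E\subseteq G$ with $|E|\le\alpha N$.*

*(c) $\sum_{j\in\mathcal D}|(\psi_x,\psi_j)|^2\le\mu\alpha/256$.*

*Then every linear learner has $\frac1N\sum_{f\in G}\mathcal C(f)\ge\alpha/(512B)$.*

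Property (a) prevents training labels from cancelling. Property (b) prevents the predictions from concentrating on a few targets. Property (c) says that the test labels are nearly orthogonal to the training labels. The proof is in Appendix A.

### 2.4 Main results

**Theorem 1** (No free lunch after clipping)**.** *Fix $B\ge1$, an integer $q\ge1$, $\delta\in(\frac1{q+1},1)$ and $\gamma>0$. There are $\varepsilon>0$ and $M_0$ such that the following holds whenever $M\ge M_0$ and $n\le M^{1-\delta}$. For every complete $B$-bounded orthonormal basis $\mathcal F$ and every linear learner,*
$$\#\{f\in\mathcal F:\mathcal C(f)\le\varepsilon\}<\Big(1-\frac1{Bq}+\gamma\Big)M.\tag{6}$$

The best choice is $q=\lfloor1/\delta\rfloor$. When $n\ll\sqrt M$ and the targets stay away from zero, a much smaller bound holds.

**Theorem 2** (Quadratic budget)**.** *For each $B\ge1$ there are $\varepsilon,C>0$ with the following property. For every $M$ and $n$, every orthonormal family with $1/B\le|f(x)|^2\le B$, and every linear learner,*
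$$\#\{f:\mathcal C(f)\le\varepsilon\}<Cn^2.\tag{7}$$

By Section 2.2, for $\pm1$ targets both theorems also bound the number of functions with misclassification rate at most $\varepsilon/4$. We prove them in Appendix D.

### 2.5 Two properties of a random training set

The integer $q$ enters through Property (a), by way of the following lemma.

**Lemma 2.** *Fix an integer $q\ge1$ and $\delta\in(\frac1{q+1},1)$. Let $P$ be an $M\times M$ matrix with $0\preceq P\preceq I$ and diagonal entries at most $\beta$. If $n\le M^{1-\delta}$, then with probability $1-o(1)$,*
$$\|P(\mathcal D,\mathcal D)\|\le q\beta+o(1).$$
*Both error terms are uniform in $P$, $\beta$ and $n$ as $M\to\infty$.*

We apply this to the projection associated with the unlearned functions. If they form a fraction $u$ of the basis, its diagonal is at most $Bu$. The labels of the learned functions can then nearly cancel only if $qBu\ge1-o(1)$, which is the threshold in (6).

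The next lemma supplies Property (b).

**Lemma 3.** *Let $(\psi_j)_{j\in Y}$ be $m\ge2$ functions on $G$ with $|\psi_j|^2\le B$. Suppose $\sum_{j\in Y}|(\psi_j,h)|^2\le H\|h\|^2$ for all $h$, where $H\ge1$. Let $\mathcal D$ be a uniform $n$-subset of $Y$. Assume $\rho=nH/m\le e^{-2}$ and $0<\alpha\le e^{-2}$. With probability at least $1-1/m$, all $w$ and all $E\subseteq G$ with $|E|\le\alpha N$ satisfy*
$$\Big\|\mathbf 1_E\sum_{j\in\mathcal D}w_j\psi_j\Big\|^2\le C_0B\Big(\sqrt\rho+\alpha\log\frac1\alpha\cdot\frac{\log m}{\log(1/\rho)}\Big)|w|^2,\tag{8}$$
*where $C_0$ is an absolute constant.*

These lemmas are proved in Appendices B and C.

## 3 MATCHING KERNELS

The bounds above allow arbitrary weights. Ordinary kernel regression already matches them.

**Theorem 3.** *In each case below there is a sequence of domains with $M\to\infty$, complete $B$-bounded orthonormal bases, and real positive definite kernels independent of the data, with the following property. For $n=\lfloor M^{1-\delta}\rfloor$, the rule (1) has clipped MSE $o(1)$ uniformly on a set of basis functions of at least the stated size.*

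*(a) For $B>1$, an integer $q\ge1$, $0<\delta<1/q$ and $\gamma>0$, the size is $(1-\frac1{Bq}-\gamma)M$. The basis is real if $q=1$, if $q$ is even, or if $B>1+1/q$.*

*(b) For $B>1$ and $0<\delta<1/2$, the size is $(\frac12-o(1))M$. The basis is real and all its values have modulus $1+o(1)$.*

*(c) For $B=1$, a power of two $q\ge2$ and $0<\delta<1/(2q)$, the size is $(1-\frac1q-o(1))M$. The basis is $\pm1$-valued.*

**Corollary 1** (The exact learnable fraction)**.** *Let $B>1$ and $0<\delta<1$, with $1/\delta$ not an integer. Take $n=\lfloor M^{1-\delta}\rfloor$ and $M\to\infty$. Over all sequences of $B$-bounded bases and kernels, the supremum of the fractions learned with vanishing clipped MSE is*
$$1-\frac1{B\lfloor1/\delta\rfloor}.$$
*The supremum is the same over all linear learners. If $B>4/3$, it is also the same over real bases.*

This follows from Theorems 1 and 3(a) with $q=\lfloor1/\delta\rfloor$. The learnable fraction is thus a staircase in $\log n/\log M$.

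| $\log n/\log M$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
|---|---|---|---|---|
| Without clipping | $0$ | $0$ | $0$ | $0$ |
| With clipping | $1-\frac1B$ | $1-\frac1{2B}$ | $1-\frac1{3B}$ | $1-\frac1{4B}$ |

**The quadratic budget.** Letting $\delta$ approach $1/2$ in part (b) shows that the exponent in Theorem 2 is optimal for every $B>1$.

**Boolean targets.** For $\pm1$ bases and $\delta<1/4$, Theorem 1 and part (c) place the smallest achievable unlearned fraction between $\delta$ and $4\delta$. With $q=2$, part (c) gives a kernel that classifies $n^{4/3-o(1)}$ orthogonal Boolean targets with vanishing error.

**The mechanism.** We form cells of $q$ points on which most targets sum to zero. A small rotation of the basis makes each cell sum proportional to the target's value at one of $M^{o(1)}$ reference points. These values linearly determine the target at most inputs. A random training set contains about $M^{1-q\delta}$ complete cells, which reveals every reference value when $\delta<1/q$. The kernel is designed to ignore incomplete cells. Appendix E gives the proof.

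## 4 CONCLUSION

A no-free-lunch theorem holds for clipped kernel regression, with a budget much larger than $n$. We have found the exact learnable fraction of a bounded basis and the optimal exponent for targets bounded away from zero. The matching kernels are ill-conditioned and use noiseless labels, and we do not claim that standard neural tangent kernels behave like them.

The exact fraction remains open at integer $1/\delta$, at $B=1$, and for real bases with odd $q\ge3$ and $B\le1+1/q$. For exactly $\pm1$ targets, we have shown only that the optimal exponent in Theorem 2 lies in $[4/3,2]$.

## REFERENCES

J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

Anonymous. Neural tangent kernel eigenvalues accurately predict generalization. Manuscript.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica* 14, 1994.

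J. Bourgain. Bounded orthogonal systems and the Λ(p)-set problem. *Acta Mathematica* 162, 1989.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics* 57, 1987.

W. Burstein, A. Iosevich, and B. Krause. Bourgain's Λ(p) selection theorem: a greedy proof with polynomial failure bounds. arXiv:2609.12566, 2026a.

W. Burstein, A. Iosevich, and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025, 2026b.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

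Y. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. *Journal of Complexity* 72, 2022a.

Y. Malykhin. Widths and rigidity. arXiv:2205.03453, 2022b.

V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR* 22, 2021.

J. B. Simon, M. Dickens, D. Karkada, and M. R. DeWeese. The eigenlearning framework: a conservation law perspective on kernel regression and wide neural networks. *TMLR*, 2023.

M. Talagrand. Sections of smooth convex bodies via majorizing measures. *Acta Mathematica* 175, 1995.

M. Talagrand. Selecting a proportion of characters. *Israel Journal of Mathematics* 108, 1998.

J. A. Tropp. Norms of random submatrices and sparse approximation. *Comptes Rendus Mathématique* 346, 2008.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 2015.

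D. H. Wolpert. The lack of a priori distinctions between learning algorithms. *Neural Computation* 8, 1996.

## A PROOF OF LEMMA 1

The variable $\|\psi_x\|^2$ has mean 1 and is at most $B$, so $\Pr[\|\psi_x\|\ge1/2]\ge3/(4B)$. Thus, with probability at least $1/(2B)$, we have both $\|\psi_x\|\ge1/2$ and (a–c). It suffices to show on this event that every $g=\sum_jw_j\psi_j$ satisfies
$$\|\operatorname{clip}(g)-\psi_x\|\ge\sqrt\alpha/16.\tag{9}$$

Put $s=\|g\|$. If $s<1/4$, then $\|\operatorname{clip}(g)\|<1/4$ and (9) follows.

Suppose $s\ge1/4$. By Markov's inequality, $E=\{f:|g(f)|>s/\sqrt\alpha\}$ has at most $\alpha N$ elements. Properties (a) and (b) give $\|g\mathbf 1_{G\setminus E}\|^2\ge s^2/2$. Since $B\ge1$,
$$(\operatorname{clip}(g),g)=\frac1N\sum_f|g(f)|\min\{|g(f)|,\sqrt B\}\ge\frac{s^2}2\min\Big\{1,\frac{\sqrt\alpha}s\Big\}\ge\frac{s\sqrt\alpha}8.$$
Properties (a) and (c) give $|(\psi_x,g)|\le|w|\sqrt{\mu\alpha}/16\le s\sqrt\alpha/16$. Subtracting and applying Cauchy–Schwarz proves (9). □

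## B PROOF OF LEMMA 2

Select each index independently with probability $p=2M^{-\delta}$, and let $\Xi=\operatorname{diag}(\xi_i)$ record the selection. With probability $1-o(1)$ at least $n$ indices are selected, and we may draw $\mathcal D$ uniformly from them. It therefore suffices to bound $\|\Xi P\Xi\|$.

Choose $\kappa>0$ with $2\kappa<\delta$ and $2q\kappa<(q+1)\delta-1$, and put $t=M^{-\kappa}$. Write $P=P'+S$, where $S$ retains the off-diagonal entries of modulus at most $t$.

**Large entries.** Each row of $P$ has Euclidean norm at most 1, so it has at most $t^{-2}$ entries of modulus above $t$. The probability that some row of $\Xi P'\Xi$ has at least $q$ nonzero off-diagonal entries is therefore at most
$$Mt^{-2q}p^{q+1}=o(1).$$
Outside this event each row has at most $q$ nonzero entries. Each has modulus at most $\beta$, because $P\succeq0$. Hence $\|\Xi P'\Xi\|\le q\beta$.

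**Small entries.** The absolute row sums of $P'$ are at most $1+1/t$, so $\|S\|\le3/t$. Let $Q$ be diagonal with independent uniform entries in $\{0,1\}$. Since $S$ has zero diagonal,
$$\Xi S\Xi=4\,\mathbb E_Q[Q\Xi S\Xi(I-Q)].$$
Given $Q$, the matrices $Q\Xi$ and $\Xi(I-Q)$ are independent. Thus $\mathbb E\|\Xi S\Xi\|\le4\,\mathbb E\|\Xi S\Xi'\|$, where $\Xi'$ is an independent copy of $\Xi$.

For fixed positive semidefinite $M\times M$ matrices $A_i$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives
$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|\le2p\Big\|\sum_iA_i\Big\|+\max_i\|A_i\|\log M.\tag{10}$$
Let $u_i$ be the rows of $S\Xi'$. Applying (10) to $u_i^*u_i$, conditionally on $\Xi'$, yields
$$\mathbb E\|\Xi S\Xi'\|^2\le18p/t^2+\log M\cdot\mathbb E\max_i|u_i|^2.$$
Applying (10) to $A_j=\operatorname{diag}_i(|S_{ij}|^2)$ yields $\mathbb E\max_i|u_i|^2\le2p+t^2\log M$. Hence $\mathbb E\|\Xi S\Xi\|=o(1)$, and Markov's inequality finishes the proof. □

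## C PROOF OF LEMMA 3

Let $h$ have $\|h\|\le1$ and support of size at most $\alpha N$, and put $a_j=\operatorname{Re}(\psi_j,h)$. By duality it suffices to bound $\sum_{j\in\mathcal D}a_j^2$ simultaneously for all such $h$. In the complex case we apply the bound to both $h$ and $ih$, losing a factor of 2.

**A short description of $h$.** Set $r=\log(1/\alpha)\ge2$. With $L_r$ norms taken for the uniform probability on $G$, define
$$\Phi(g)=\tfrac12\|g\|_r^2,\qquad J(g)=\Phi(g)-\operatorname{Re}(g,h).$$
Then $J(0)=0$, and Hölder's inequality gives
$$J(g)\ge-\tfrac12\|h\|_{r/(r-1)}^2\ge-\tfrac12\alpha^{1-2/r}=-\tfrac12e^2\alpha.$$

Write $\partial_j$ for the derivative in direction $\psi_j$. For $g\ne0$, differentiation and Hölder's inequality give
$$\partial_j^2\Phi(g)\le(r-1)\|g\|_r^{2-r}\,\frac1N\sum_f|g(f)|^{r-2}|\psi_j(f)|^2\le rB.$$
Since $\Phi$ is continuously differentiable, for all $g$ and real $s$ we obtain
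$$J(g+s\psi_j)\le J(g)+s\,(\partial_j\Phi(g)-a_j)+rBs^2/2.$$

Start from $g=0$ and run stages $k=0,\dots,m$ with thresholds $t_k=2^{-k}\sqrt B$. During stage $k$, while some $j\in Y$ has $|\partial_j\Phi(g)-a_j|>t_k$, add $\pm t_k\psi_j/(rB)$ to $g$. With the appropriate sign, this lowers $J$ by at least $t_k^2/(2rB)$. Every stage therefore ends, and the squared thresholds of all steps sum to at most $e^2rB\alpha$.

Let $g_k$ be the vector after stage $k$, and $\ell_k$ the total number of steps up to that point. Summing a geometric series gives
$$\sum_k\ell_kt_k^2\le\tfrac43e^2rB\alpha\le10rB\alpha.\tag{11}$$

The sets $F_k=\{j:|\partial_j\Phi(g_k)|>2t_k\}$ satisfy
$$\{j:|a_j|>3t_k\}\subseteq F_k\subseteq\{j:|a_j|>t_k\}.$$
It follows that
$$\sum_kt_k^2|F_k|\le\tfrac43H,\qquad a_j^2\le9t_m^2+36\sum_kt_k^2\mathbf 1[j\in F_k].\tag{12}$$
For the second inequality, take the least $k$ with $|a_j|>3t_k$, if there is one. Since $|a_j|\le t_0$, we have $k\ge1$ and $|a_j|\le6t_k$.

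**A union bound.** Each step is one of $2m(m+1)\le m^4$ vectors. For $\ell\ge1$, the sets $F_k$ with $\ell_k=\ell$ therefore belong to a list of at most $(m+1)m^{4\ell}\le m^{6\ell}$ sets. This list depends on neither $h$ nor $\mathcal D$. If $\ell_k=0$, then $F_k$ is empty.

Put $\lambda=\frac12\log(1/\rho)\ge1$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Hence every fixed $F$ satisfies
$$\mathbb Ee^{\lambda|\mathcal D\cap F|}\le\exp(e^\lambda n|F|/m).$$
By Markov's inequality, with probability at least $1-m^{-8\ell}$,
$$|\mathcal D\cap F|\le\frac{n|F|}{m\sqrt\rho}+\frac{16\ell\log m}{\log(1/\rho)}.\tag{13}$$
Thus (13) holds for all listed sets except with probability $\sum_{\ell\ge1}m^{-2\ell}\le1/m$. On that event, (11–13) give, for every $h$,
$$\sum_{j\in\mathcal D}a_j^2\le9Bn4^{-m}+48\sqrt\rho+5760\,rB\alpha\frac{\log m}{\log(1/\rho)}.$$
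Finally, $n4^{-m}\le n/m\le\rho\le\sqrt\rho$. □

## D PROOFS OF THEOREMS 1 AND 2

In both proofs we choose $\mu$ and $\alpha$ from the theorem's parameters and set $\varepsilon=\alpha/(1024B)$. Let $G=\{f:\mathcal C(f)\le\varepsilon\}$ and $N=|G|$. We show that, if $N$ is too large, Lemma 1 applies. The average clipped MSE on $G$ is then at least $2\varepsilon$, a contradiction.

*Proof of Theorem 1.* Take $\mu=\gamma/2$, and choose $0<\alpha\le e^{-2}$ with
$$2C_0B\alpha\log(1/\alpha)/\delta\le\mu/4.$$
Suppose $N\ge(1-\frac1{Bq}+\gamma)M$. In particular, $N\ge\gamma M$.

**Property (a).** The matrix $P_{ij}=\frac1M\sum_{f\in\mathcal F\setminus G}\overline{f(i)}f(j)$ is an orthogonal projection. Its diagonal is at most $B(M-N)/M\le1/q-\gamma$. By completeness, the Gram matrix of $(\psi_j)_{j\in\mathcal D}$ equals
$$\frac MN\big(I-P(\mathcal D,\mathcal D)\big).$$
By Lemma 2, its least eigenvalue is at least $\gamma/2$ with probability $1-o(1)$.

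**Property (b).** By (4), Lemma 3 applies with $Y=\mathcal X$ and $H=M/N$. Here $\rho=n/N\le M^{-\delta}/\gamma$, so $\rho\to0$ and eventually $\log M/\log(1/\rho)\le2/\delta$. Our choice of $\alpha$ gives (b) with probability $1-o(1)$.

**Property (c).** By (5), the sum in (c) has mean at most $2n/N=o(1)$. Markov's inequality gives (c) with probability $1-o(1)$.

All three estimates are uniform in the basis and in $G$, which proves the theorem. □

*Proof of Theorem 2.* Take $\mu=1/(2B)$, and choose $0<\alpha\le e^{-2}$ with $6C_0B\alpha\log(1/\alpha)\le\mu/4$. Suppose $N\ge Cn^2$, where $C\ge4$ is large in terms of $B$.

**Property (a).** The Gram matrix of $(\psi_j)_{j\in\mathcal D}$ has diagonal at least $1/B$. By (5), its off-diagonal part has expected squared Frobenius norm at most $2n^2/N$. Hence (a) fails with probability at most $8B^2/C$.

**Property (b).** Put $m=\min\{M,N^3\}$, so that $m\ge N\ge n$. Draw a uniform $m$-subset $Y$ of $\mathcal X$, and then draw $\mathcal D$ uniformly inside $Y$. Consider the $N\times N$ matrix with entries $\frac1m\sum_{j\in Y}\overline{f(j)}f'(j)$ for $f,f'\in G$.

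If $m=M$, this matrix is the identity. Otherwise its mean is the identity and each entry has variance at most $B^2/N^3$. In both cases its norm is at most 2 except with probability $B^2/N$, by Markov's inequality for the squared Frobenius distance from the identity.

On that event Lemma 3 applies with $H=2m/N$. We have $\rho=2n/N\le N^{-1/2}$ and $\log m/\log(1/\rho)\le6$. For large $C$, Property (b) therefore fails with probability at most $(B^2+1)/C$.

**Property (c).** By (5), this fails with probability at most $512n/(\mu\alpha N)\le512/(\mu\alpha C)$.

For large $C$, the three failure probabilities sum to at most $1/(4B)$. □

## E PROOF OF THEOREM 3

### E.1 A kernel that reads cell sums

Fix disjoint $q$-element subsets of $\mathcal X$, called *cells*. Give each cell $C$ a *tag* $t(C)$ from a finite set $T$. Call $(\mathcal D,x)$ *good* if $\mathcal D$ contains a whole cell of every tag and no cell containing $x$ meets $\mathcal D$. For a good pair, let $m_t(f)$ be the average of $\sum_{j\in C}f(j)$ over the cells $C\subseteq\mathcal D$ with tag $t$.

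**Lemma 4.** *Let $\Gamma\in\mathbb R^{\mathcal X\times T}$ satisfy $\sum_{x\in C}\Gamma(x,t)=\mathbf 1[t=t(C)]$ for every cell $C$ and tag $t$. For each $\xi>0$ there is a real positive definite kernel such that, for all good pairs and all $f$ with $|f|^2\le B$,*
$$\Big|\hat f(x)-\sum_t\Gamma(x,t)m_t(f)\Big|\le\xi.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on every cell. It equals $I-\mathbf 1\mathbf 1^T/q$ on each cell and the identity on the remaining points. For $\tau,\nu>0$, set
$$K=\Gamma\Gamma^T+\tau\Pi+\nu I.$$

For a good pair, $\Pi(x,\mathcal D)=0$. The null space of $\Pi(\mathcal D,\mathcal D)$ is spanned by the indicators of the cells contained in $\mathcal D$. Let $W$ have these indicators as columns, and put $Z=W^T\Gamma(\mathcal D,\cdot)$. Then $W^TW=qI$, and the row of $Z$ indexed by $C$ is the indicator of $t(C)$.

As $\tau\to\infty$, block inversion along this null space and its orthogonal complement gives
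$$K(\mathcal D,\mathcal D)^{-1}\to W(ZZ^T+\nu qI)^{-1}W^T.$$
Therefore
$$\hat f(x)\to\Gamma(x,\cdot)(Z^TZ+\nu qI)^{-1}Z^TW^Tf(\mathcal D).$$
The matrix $Z^TZ$ is diagonal. Its entries count the complete cells of each tag, so they are positive. As $\nu\to0$, the right side tends to $\sum_t\Gamma(x,t)m_t(f)$.

These are limits of the weights in (2), and there are finitely many good pairs. One choice of $\nu$ and $\tau$ therefore works for all good pairs and all bounded $f$. □

We also need good pairs to be typical. Let $q$ be fixed, $n=\lfloor M^{1-\delta}\rfloor$ and $|T|\le M$. If every tag has at least $M^{\sigma-o(1)}$ cells, where $\sigma>q\delta$, then
$$\Pr[(\mathcal D,x)\text{ is good}]\to1.\tag{14}$$
Indeed, with probability $1-o(1)$ we can couple $\mathcal D$ to contain a set formed by independent selection at rate $n/(2M)$. That set has no complete cell of a given tag with probability at most $\exp(-M^{\sigma-q\delta-o(1)})$, and we take a union bound over tags. Also, the probability that $x$ shares a cell with a training point is at most $qn/(M-1)=o(1)$.

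### E.2 Reference points for parities

For $s,z\in\mathbb F_2^d$, write $\chi_s(z)=(-1)^{s\cdot z}$. The following interpolation argument is known (cf. Aspnes et al., 1994; Alman & Williams, 2017; Malykhin, 2022b).

**Lemma 5.** *As $d\to\infty$, there are sets $A\subseteq\mathbb F_2^d$ with $d\le|A|\le2^{o(d)}$ and real numbers $c(z,a)$ such that*
$$\chi_s(z)=\sum_{a\in A}c(z,a)\chi_s(a)\tag{15}$$
*for all but an $o(1)$ fraction of the pairs $(s,z)$.*

*Proof.* Let $k=\lceil d^{2/3}\rceil$, and let $A$ consist of the vectors of Hamming weight at most $2k$. For $z$ of weight $|z|$, interpolate $(-1)^u$ at the integers with $|u-|z|/2|\le k$ by a polynomial of degree at most $2k$. Substitute
$$u=\sum_{i:z_i=1}\frac{1-\chi_s(e_i)}2,$$
where the $e_i$ are the coordinate vectors. Expanding gives an expression of the form on the right of (15). It equals $\chi_s(z)$ unless $|u-|z|/2|>k$. For uniform $s$, Hoeffding's inequality bounds the probability of this event by $2e^{-2k^2/d}=o(1)$. □

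### E.3 A bounded matrix with many balanced rows

Call a vector *balanced* if its first $q$ entries sum to zero.

**Lemma 6.** *Let $B>1$, $q\ge1$ and $\gamma>0$. For some $L\ge q$ there is an $L\times L$ matrix $U$ with $U^*U=LI$ and all $|U_{ry}|^2<B$, in which at least a fraction $1-\frac1{Bq}-\frac\gamma2$ of the rows are balanced. It can be taken real in the cases listed in Theorem 3(a).*

*Proof.* Fix $\beta\in(\frac1{Bq},\frac1q)$ within $\gamma/4$ of the left endpoint. Choose a row vector $\zeta$ with $q$ entries such that
$$\sum_y\zeta_y=0,\qquad|\zeta|^2=\frac{q-1}{1-\beta},\qquad\max_y|\zeta_y|^2<B.$$

- For $q=1$, take $\zeta=0$.
- For even $q$, take a multiple of $(1,-1,\dots,1,-1)$.
- For odd $q\ge3$, take a multiple of the vector of $q$-th roots of unity.
- For odd $q\ge3$ and $B>1+1/q$, we may instead take a multiple of $(1,-1,\dots,1,-1,0)$. Here we choose $\beta$ close enough to $1/(Bq)$ that $1/(1-\beta)<B$.

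Let $L\to\infty$ through powers of two. Let $Z$ have $\lfloor(1-\beta)L\rfloor$ rows, cycling through all permutations of $\zeta$. Then $Z\mathbf 1=0$ and $Z^*Z/L\to I-\mathbf 1\mathbf 1^T/q$. Multiply $Z$ on the right by $(Z^*Z/L+\mathbf 1\mathbf 1^T/q)^{-1/2}$, which tends to $I$ and fixes $\mathbf 1$. This turns the limit into an equality and preserves $Z\mathbf 1=0$.

Append identical constant rows to obtain an $L\times q$ matrix $V$, choosing the constant so that $V^*V=LI$. Its square tends to $1/(q\beta)<B$. The columns $v_1,\dots,v_q$ of $V$ are orthonormal for the normalized inner product, and their squared entries stay below $B$ for large $L$.

Let $h_1,\dots,h_L$ be the columns of the $L\times L$ parity matrix. By Hoeffding's inequality and a union bound, we can change the signs of the rows of $V$ so that all normalized inner products between a $v_i$ and an $h_y$ are uniformly $o(1)$. Balanced rows remain balanced.

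Let $E$ be the span of $h_1,\dots,h_q,v_1,\dots,v_q$. Choose a unitary map $O$, real if $V$ is real, that sends $h_y$ to $v_y$ for $y\le q$ and fixes $E^\perp$ pointwise. The $2q$ spanning vectors are uniformly bounded, and their Gram matrix tends to $I$.

For $y>q$, the projection of $h_y$ onto $E$ has norm $o(1)$. Thus $Oh_y-h_y$ is a combination of the spanning vectors with coefficients $o(1)$, and every entry of $Oh_y$ has modulus $1+o(1)$. For large $L$, the matrix with columns $Oh_y$ has the required properties. □

### E.4 Parts (a) and (b)

For (a), fix $U$ from Lemma 6. For (b), take $q=L=2$ and let $U$ have rows $(1,1)$ and $(1,-1)$. Write $[L]=\{1,\dots,L\}$. On $\mathcal X=[L]\times\mathbb F_2^d$, with $d\to\infty$, start from the orthonormal basis
$$f_{r,s}(y,z)=U_{ry}\chi_s(z).$$

The cells are the sets $[q]\times\{z\}$. The tags are the points of $T=[L]\times A\subseteq\mathcal X$, with $A$ from Lemma 5, and we assign them to cells as evenly as possible. Each tag receives $M^{1-o(1)}$ cells. Since $q\delta<1$, (14) applies.

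**The basis.** Define a real $M\times M$ matrix $J$ by $(Jf)(x)=f(t(C))$ if $x$ lies in a cell $C$, and $(Jf)(x)=0$ otherwise. Our basis consists of
$$\tilde f_{r,s}=e^{\eta(J-J^T)}f_{r,s}.$$
It is orthonormal because $J-J^T$ is skew-symmetric. For each $d$ we take $\eta>0$ sufficiently small. The basis is then $B$-bounded, and in case (b) its values have modulus $1+o(1)$. The $O(\cdot)$ terms below refer to $\eta\to0$ at fixed $d$.

Suppose row $r$ of $U$ is balanced, and write $f=f_{r,s}$. All cell sums of $f$ vanish, so $J^Tf=0$ and $\tilde f=f+\eta Jf+O(\eta^2)$. Hence, for every good pair,
$$m_t(\tilde f)=\eta qf(t)+O(\eta^2).\tag{16}$$

**The kernel.** Let $Q$ be the real $L\times L$ orthogonal projection onto balanced vectors. For $x=(y,z)$ and $t=(y',a)$, set
$$\Gamma(x,t)=\frac{Q_{yy'}\,c(z,a)}{\eta q}+\frac{J(x,t)}q.$$
The first term sums to zero on each cell, so $\Gamma$ satisfies the hypothesis of Lemma 4. Since $Q$ fixes row $r$ of $U$, (16) gives
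$$\sum_t\Gamma(x,t)m_t(\tilde f)=U_{ry}\sum_{a\in A}c(z,a)\chi_s(a)+O(\eta).$$
Whenever (15) holds, this is $\tilde f(x)+O(\eta)$.

Choose $\eta$ small, and then choose the kernel from Lemma 4 with $\xi$ small. For every balanced row, the prediction error is then at most $1/d$ whenever $(\mathcal D,x)$ is good and (15) holds.

The clipped squared error is always at most $4B$, and $x$ is marginally uniform. By (14) and Lemma 5, the average of $\mathcal C(\tilde f_{r,s})$ over balanced $r$ and all $s$ tends to zero. By Markov's inequality, we can discard $o(M)$ of these functions and obtain a uniform $o(1)$ bound on the rest. This proves (a) and (b). □

### E.5 Part (c)

Let $\mathcal X=\mathbb F_2^d$, and take $A$ from Lemma 5. Let $k$ be the largest integer with $4^k\le M/|A|^3$, so that $2^k=M^{1/2-o(1)}$.

A random subspace of dimension $2k$ contains a given nonzero vector with probability at most $4^k/M$. Some such subspace $Z$ therefore contains no nonzero difference of points of $A$. The cosets $a+Z$ for $a\in A$ are disjoint, and together they cover $o(M)$ points.

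**The basis.** Use linear coordinates $(i,j)\in\mathbb F_2^k\times\mathbb F_2^k$ on $Z$. Each $s$ determines a pair $(u,b)$ through $\chi_s(i,j)=(-1)^{u\cdot i+b\cdot j}$, and this pair is uniform when $s$ is uniform. Let $\pi_i$ be the permutation of $\mathbb F_2^k$ that exchanges $0$ and $i$. Define $f_s=\chi_s$ outside the cosets, and
$$f_s(a+(i,j))=\chi_s(a)\,(-1)^{j\cdot\pi_i(b)+u\cdot(i+b)}.\tag{17}$$
This is a block modification of the classical Maiorana–McFarland type.

As functions of $(u,b)$, the $4^k$ sign factors in (17) are orthonormal. To see this, average over $u$ when their indices $i$ differ, and over $b$ otherwise. They therefore span the same space as the functions $s\mapsto\chi_s(z)$ for $z\in Z$.

Within each coset we have thus replaced columns of the parity matrix by another orthonormal basis of their span. The matrix $(f_s(x))$ still has orthogonal columns, so $\{f_s\}$ is a complete orthonormal $\pm1$ basis.

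**The kernel.** Fix a subspace $V\subseteq\mathbb F_2^k$ of size $q$. The cells are the sets $\{a+(i,j):j\in j_0+V\}$, and such a cell has tag $(a,i)$. Each tag has $2^k/q=M^{1/2-o(1)}$ cells. Since $q\delta<1/2$, (14) applies.

A fraction $1-1/q$ of the indices $s$ have $b\notin V^\perp$. For these, $\pi_i(b)\in V^\perp$ exactly when $b=i$, in which case $\pi_i(b)=0$. Summing (17) over a cell gives
$$m_{(a,i)}(f_s)=q\,\chi_s(a)\,\mathbf 1[b=i].$$

Set $\Gamma(x,(a,i))=c(x,a)/q$ for $x$ outside the cosets, and $\Gamma(x,t)=\mathbf 1[t=t(C)]/q$ for $x$ in a cell $C$. Take the kernel from Lemma 4 with $\xi=1/d$. For good pairs with $x$ outside the cosets,
$$\Big|\hat f_s(x)-\sum_{a\in A}c(x,a)\chi_s(a)\Big|\le\frac1d.$$
By (14) and Lemma 5, the average clipped MSE over the indices with $b\notin V^\perp$ tends to zero. Discarding $o(M)$ of them by Markov's inequality proves (c). □
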